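\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Xe}{\mathbf{e}}
\newcommand{\Xf}{\mathbf{f}}
\newcommand{\Xn}{\mathbf{n}}
\newcommand{\Xu}{\mathbf{u}}
\newcommand{\Xv}{\mathbf{v}}
\newcommand{\Xx}{\mathbf{x}}
\newcommand{\Xy}{\mathbf{y}}
\newcommand{\Xz}{\mathbf{z}}
\newcommand{\As}{A^{(s)}}
\newcommand{\Am}{A^{(m)}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\Papp}{P_{\mathrm{app}}}
\newcommand{\Qapp}{Q_{\mathrm{app}}}
\newcommand{\Csm}{C_{\mathrm{sm}}}
\newcommand{\Hcurl}{H(\mathrm{curl})}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of Jump-Independent Stability of\\
Approximate Ideal Interpolation for $\Hcurl$}
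\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Shen, Brannick, Falgout, Kahl, and Schroder for their algebraic multigrid interpolation for $\Hcurl$ problems. As in their work, we consider lowest-order edge elements on shape-regular, quasi-uniform affine meshes in two and three dimensions, with a constant mass coefficient and arbitrary jumps in the curl--curl coefficient. The modes that the interpolation leaves out lie within a fixed factor of the bottom of the spectrum. The Pythagorean theorem turns this fact directly into a bound on the interpolation error, with a slightly smaller constant than before. Under the original smoothing assumption and with an exact coarse solve, the jump-independent two-grid bound follows. The proof covers both the refinement-based and the fully algebraic coarsening. It needs no Schur complement and no identity between the norms of complementary projections.
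\end{abstract}

\noindent\textbf{Key words.} algebraic multigrid, ideal interpolation, $\Hcurl$, two-grid convergence, coefficient jumps

\section{Introduction}\label{sec:intro}
An algebraic multigrid (AMG) solver for a sparse symmetric positive definite (SPD) system
\begin{equation}
A\Xu=\Xf
\end{equation}
alternates a smoother with a correction from the range of an interpolation matrix $P$~\cite{RS87}. In the generalized AMG (GAMG) framework of Falgout and Vassilevski~\cite{FV04}, one also chooses a restriction $R$ with $RP=I$. Two-grid convergence follows if the smoother is effective on $\ker R$ and the interpolation error $I-PR$ is bounded in the energy norm.

For $\Hcurl$ problems, both requirements are complicated by the discrete gradients, which have no curl energy. Geometric methods handle them with special smoothers~\cite{Hip98,AFW00}, and auxiliary-space methods with separate nodal solves~\cite{HX07}. Structure-preserving AMG builds transfers that map gradients to gradients~\cite{RS02,TG25}. For the singular problem without a mass term, Napov and Perrussel~\cite{NP19} gave a two-level analysis of such transfers that includes coefficient jumps on Cartesian grids.

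Harmonic extension is another way to adapt a coarse space to the coefficients. Jones and Lee~\cite{JL06} used it on structured grids. In the ``first reduce'' splitting, studied for edge elements on square meshes by Tomar~\cite{Tom13}, interior unknowns are eliminated and the remaining pairs of edges are replaced by sums and differences. In domain decomposition, Toselli~\cite{Tos04} used a related change of basis, which separates an average from nodal gradients along each subdomain edge.

Shen, Brannick, Falgout, Kahl, and Schroder~\cite{SBFKS} recently defined an interpolation $\Papp$ that extends signed sums over pairs of edges harmonically to the other edges. Their main result~\cite[Theorem~3.3 and Corollary~3.4]{SBFKS} bounds $\Papp R$ and $I-\Papp R$ independently of the curl--curl coefficient, and deduces two-grid convergence under a smoothing assumption. Their proof, the only one we know, has four steps. It shows that subtracting a certain gradient is stable in the mass norm. It characterizes $\Papp$ as an energy minimizer through a Schur complement. It bounds $\Papp R$ by tracking the curl and mass energies of a competitor. Finally, it passes to $I-\Papp R$, the operator that the two-grid theory needs, through the equality of the norms of complementary oblique projections~\cite{Szy06}.

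In this work, we estimate $I-\Papp R$ directly, under the same hypotheses. We look at the pair differences that $\Papp$ discards. They extend to vectors whose Rayleigh quotients are at most a fixed multiple of $\lambda_{\min}(A)$, so their energy is controlled by the crudest available estimate, $\lambda_{\min}(A)\|\Xv\|_2^2\le\|\Xv\|_A^2$. This one eigenvalue comparison and the Pythagorean theorem replace the four steps above. The gradient extension of the differences, and the mass-matrix bounds and edge count used to estimate it, come from~\cite{SBFKS}, and we reprove what we use. The orthogonal splitting into interior and discrete harmonic parts is standard in substructuring~\cite{TW05}. Our contribution is the direct argument, which also lowers the bound on $\|I-\Papp R\|_A^2$ from $(1+\sqrt\kappa)^2$ to $\kappa$, where $\kappa$ is the mesh constant in~\eqref{eq:kappa}.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:coarse} defines the interpolation and proves the stability theorem, the two-grid bound, and the commuting relation. Section~\ref{sec:algebraic} checks that the fully algebraic coarsening is covered, and Section~\ref{sec:conc} concludes.

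\section{Background}\label{sec:background}
\subsection{The Curl--Curl Equation}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a simply connected polygon or polyhedron with connected boundary. The model problem is
\begin{equation}
\nabla\times(\mu(\Xx)\,\nabla\times\Xu)+\beta_0\Xu=\Xf\ \text{ in }\Omega,
\qquad \Xu\times\Xn=0\ \text{ on }\partial\Omega,
\end{equation}
where $\beta_0>0$ is a constant and $\mu$ is any positive piecewise constant function. We use lowest-order N\'ed\'elec elements on a conforming, shape-regular, quasi-uniform family of affine simplicial, quadrilateral, or hexahedral meshes, and write $h$ for the mesh size. The degrees of freedom (DoFs) are the tangential integrals over the $n$ edges not contained in $\partial\Omega$. The system matrix is
\[
A=\As+\beta_0\Am,
\]
where the curl--curl matrix $\As=\As(\mu)$ is positive semidefinite and $\Am$ is the mass matrix. For SPD $B$, we write $\|\Xv\|_B^2=\Xv^TB\Xv$ and use the same symbol for the induced matrix norm.

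We need two standard facts about these elements~\cite{Hip02}. First, let $G$ be the discrete gradient, that is, the signed incidence matrix between the edge DoFs and the vertices not on $\partial\Omega$. Then
\begin{equation}\label{eq:deRham}
\ker\As=\range(G).
\end{equation}
Except in Section~\ref{sec:commuting}, only the inclusion $\As G=0$ is used. Second, there are constants $0<c_m\le C_m$, depending only on shape regularity and quasi-uniformity, such that
\begin{equation}\label{eq:mass}
c_mh^{d-2}\|\Xv\|_2^2\le\|\Xv\|_{\Am}^2\le C_mh^{d-2}\|\Xv\|_2^2,
\qquad\Xv\in\mathbb R^n.
\end{equation}
This is the usual scaling estimate. The covariant map from the reference element preserves edge integrals and scales fields by order $h^{-1}$ and volumes by order $h^d$, and each edge belongs to a bounded number of elements.

\subsection{The Two-Grid Method}
For a matrix $V$ of full column rank, $\Pi_A(V)=V(V^TAV)^{-1}V^TA$ denotes the $A$-orthogonal projection onto its range. Let $M$ be a nonsingular smoother with $M+M^T-A$ positive definite. With an exact Galerkin coarse solve, the two-grid error propagator is
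\[
E_{TG}=(I-M^{-1}A)(I-\Pi_A(P)).
\]
The symmetrized smoother $\Mt=M(M+M^T-A)^{-1}M^T$ is SPD, with inverse $M^{-1}+M^{-T}-M^{-T}AM^{-1}$. Expanding the square therefore gives
\begin{equation}\label{eq:smoother}
\|(I-M^{-1}A)\Xv\|_A^2=\|\Xv\|_A^2-\|A\Xv\|_{\Mt^{-1}}^2 .
\end{equation}

\section{Coarse Variables from Paths of Length Two}\label{sec:coarse}
Both coarsenings in~\cite{SBFKS} have the following form. Choose a set $\mathcal K$ of $n_c\ge1$ vertices not on $\partial\Omega$, called \emph{midpoints}. For each $k\in\mathcal K$, choose a path $i\to k\to j$ of two distinct mesh edges with $i,j\notin\mathcal K$. The edges on these paths are \emph{exterior}, and the other edge DoFs are \emph{interior}. We call this a \emph{path splitting}. In the refinement-based coarsening, the paths are the bisected coarse edges not contained in $\partial\Omega$. The algebraic coarsening is treated in Section~\ref{sec:algebraic}.

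Let $J$ be the matrix that selects the columns of $G$ indexed by $\mathcal K$, and put $G_S=GJ/\sqrt2$. An exterior edge has exactly one endpoint in $\mathcal K$. Hence the paths share no edges, and the only exterior edges at $k$ are the two on its own path. Column $k$ of $G_S$ has entries $(\sigma_1,\sigma_2)/\sqrt2$ on these two edges, with $\sigma_1,\sigma_2\in\{\pm1\}$. Define column $k$ of $S_E$ and row $k$ of $R$ to have the entries
\[
\tfrac1{\sqrt2}(\sigma_1,\sigma_2)
\qquad\text{and}\qquad
\tfrac1{\sqrt2}(\sigma_1,-\sigma_2),
\]
respectively, on these edges and zeros elsewhere. The overall sign of a row of $R$ plays no role. Let $S_I$ consist of the coordinate vectors of the interior edges. By construction,
\begin{equation}\label{eq:splitting}
\begin{bmatrix}S_I&S_E&R^T\end{bmatrix}\text{ is an orthogonal matrix},
\qquad
\range(G_S-S_E)\subseteq\range(S_I).
\end{equation}

\subsection{Approximation of the ideal interpolation}
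The ideal interpolation of~\cite{FV04} is $(I-\Pi_A(S))R^T$ with $S=[\,S_I\ \ S_E\,]$. The approximation of~\cite{SBFKS} leaves out $S_E$:
\begin{equation}
H=I-\Pi_A(S_I),\qquad \Papp=HR^T,\qquad \Qapp=\Papp R.
\end{equation}
Here $H$ is an $A$-orthogonal projection. It annihilates $\range(S_I)$, and it changes only the interior entries of a vector. So~\eqref{eq:splitting} gives
\begin{equation}\label{eq:H}
HS_E=HG_S,\qquad S_E^TH=S_E^T,\qquad R\Papp=I.
\end{equation}

\subsection{Jump-independent two-grid convergence}
Let $N_*$ bound the number of edges that meet at a midpoint. By shape regularity, it can be chosen uniformly over the mesh family. The constant
\begin{equation}\label{eq:kappa}
\kappa=\frac{N_*C_m}{c_m}\ge1
\end{equation}
is then independent of $h$, $\beta_0$, and $\mu$.

\begin{lemma}\label{lem:bottom}
For every $\Xy\in\mathbb R^{n_c}$,
\[
\|G_S\Xy\|_A^2\le\kappa\,\lambda_{\min}(A)\,\|\Xy\|_2^2 .
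\]
\end{lemma}

\begin{proof}
Each edge has two endpoints and each midpoint meets at most $N_*$ edges, so $(a-b)^2\le2a^2+2b^2$ gives $\|G_S\Xy\|_2^2\le N_*\|\Xy\|_2^2$. Since $\As G_S=0$ and $\As$ is positive semidefinite, \eqref{eq:mass} yields
\[
\|G_S\Xy\|_A^2\le\beta_0C_mh^{d-2}N_*\|\Xy\|_2^2
\qquad\text{and}\qquad
\lambda_{\min}(A)\ge\beta_0c_mh^{d-2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:background}, for every path splitting and every $\Xe\in\mathbb R^n$,
\begin{equation}\label{eq:main}
\|(I-\Qapp)\Xe\|_A^2\le\kappa\|\Xe\|_A^2,
\qquad
\|\Qapp\Xe\|_A^2\le(1+\sqrt\kappa)^2\|\Xe\|_A^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\Xu=H\Xe$. By~\eqref{eq:splitting} and~\eqref{eq:H},
\[
\Xu-\Qapp\Xe=H(I-R^TR)\Xe=HS_ES_E^T\Xe=HG_SS_E^T\Xu .
\]
Since $H$ does not increase the $A$-norm, Lemma~\ref{lem:bottom} gives
\begin{equation}\label{eq:harmonic}
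\|\Xu-\Qapp\Xe\|_A^2\le\|G_SS_E^T\Xu\|_A^2
\le\kappa\,\lambda_{\min}(A)\|\Xu\|_2^2\le\kappa\|\Xu\|_A^2 .
\end{equation}
Both $\Xu$ and $\Qapp\Xe$ lie in $\range(H)$, which is $A$-orthogonal to $\Xe-\Xu$. Therefore
\[
\|\Xe-\Qapp\Xe\|_A^2=\|\Xe-\Xu\|_A^2+\|\Xu-\Qapp\Xe\|_A^2
\le\|\Xe-\Xu\|_A^2+\kappa\|\Xu\|_A^2\le\kappa\|\Xe\|_A^2 .
\]
The second bound in~\eqref{eq:main} follows from the first by the triangle inequality.
\end{proof}

Theorem~3.3 of~\cite{SBFKS} asserts both bounds with the constant $\eta_{\mathrm{app}}=\max\{1,C_T^2\}$, where $C_T=1+\sqrt{N_*C_m/c_m}$. Thus $\eta_{\mathrm{app}}=(1+\sqrt\kappa)^2$, and Theorem~\ref{thm:main} contains that result.

For the two-grid bound we make the same smoothing assumption as~\cite{SBFKS}: for the given $\beta_0$, some $\Csm>0$ independent of $h$ and $\mu$ satisfies
\begin{equation}\label{eq:smoothing}
\|\Xz\|_{\Mt}^2\le\Csm\|\Xz\|_A^2\qquad\text{whenever }R\Xz=0.
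\end{equation}
The passage from stability to convergence is the standard one of~\cite{FV04}. We include it to keep the proof self-contained.

\begin{corollary}\label{cor:twogrid}
If~\eqref{eq:smoothing} holds, then the two-grid method with $P=\Papp$ and an exact coarse solve satisfies
\[
\|E_{TG}\|_A^2\le1-\frac1{\Csm\kappa}\le1-\frac1{\Csm\,\eta_{\mathrm{app}}} .
\]
\end{corollary}

\begin{proof}
Let $\Xe\ne0$ be $A$-orthogonal to $\range(\Papp)$, and put $\Xz=(I-\Qapp)\Xe$. Then $R\Xz=0$ by~\eqref{eq:H}. The Cauchy--Schwarz inequality, \eqref{eq:smoothing}, and Theorem~\ref{thm:main} give
\[
\|\Xe\|_A^2=(A\Xe)^T\Xz\le\|A\Xe\|_{\Mt^{-1}}\|\Xz\|_{\Mt}
\le\sqrt{\Csm\kappa}\,\|A\Xe\|_{\Mt^{-1}}\|\Xe\|_A .
\]
By~\eqref{eq:smoother}, $\|(I-M^{-1}A)\Xe\|_A^2\le\bigl(1-1/(\Csm\kappa)\bigr)\|\Xe\|_A^2$. This proves the bound, because $I-\Pi_A(\Papp)$ is the $A$-orthogonal projection onto the nonzero subspace from which $\Xe$ was taken.
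\end{proof}

This completes the proof of the main result of~\cite{SBFKS}. The next two remarks are not needed for it.

\begin{remark}
The proof of Theorem~\ref{thm:main} sees the differential equation only through Lemma~\ref{lem:bottom}. For \emph{any} SPD matrix $A$ and any matrices satisfying~\eqref{eq:splitting}, it shows that
\[
\|I-\Qapp\|_A^2\le\frac{\lambda_{\max}(G_S^TAG_S)}{\lambda_{\min}(A)} .
\]
The ratio is at least one, as the proof requires, because each column of $G_S$ has Euclidean norm at least one. For the curl--curl matrix, the numerator does not involve $\mu$, and the curl--curl term can only raise the denominator.
\end{remark}

\begin{remark}
One may also read $C_T$ in~\cite{SBFKS} as the best constant in Lemma~3.1 there, namely $\|I-T\|_{\Am}$ for the projection $T=G_SS_E^T$. Nothing is lost under this reading. Since $\As T=0$, we have $\|T\Xu\|_A\le\|T\|_{\Am}\|\Xu\|_A$, so $\|T\|_{\Am}^2\ge1$ can replace $\kappa$ in the outer inequality of~\eqref{eq:harmonic}. For any projection $F\ne0,I$ and any inner-product norm, $\|F\|=\|I-F\|$~\cite{Szy06}. Applied to $T$ and $\Qapp$, this gives $\|\Qapp\|_A=\|I-\Qapp\|_A\le\|I-T\|_{\Am}$.
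\end{remark}

\subsection{Commuting relation}\label{sec:commuting}
The splitting~\eqref{eq:splitting} also gives a short proof of the other theorem of~\cite{SBFKS}, Theorem~3.5 there, which concerns interpolation built without the mass term. With $\dagger$ denoting the pseudoinverse, put
\[
B=S_I^T\As S_I,\qquad H^s=I-S_IB^\dagger S_I^T\As,\qquad \Papp^s=H^sR^T.
\]
The coarse gradient is $G_c=RGI_{\mathcal C}$, where $I_{\mathcal C}$ selects the coarse nodes.

\begin{theorem}\label{thm:commuting}
For every path splitting, $\Papp^sG_c=GP_n$ for some matrix $P_n$.
\end{theorem}

\begin{proof}
Clearly $H^sG=G$. The columns of $H^sS_I=S_I(I-B^\dagger B)$ have zero $\As$-energy, since $B(I-B^\dagger B)=0$, so they are gradients by~\eqref{eq:deRham}. Thus $H^s$ maps $W=\range(G)+\range(S_I)$ into $\range(G)$. By~\eqref{eq:splitting}, $W$ contains the columns of $S_E$, and hence those of $R^TRG=G-S_IS_I^TG-S_ES_E^TG$. So every column of $\Papp^sG_c=H^sR^TRGI_{\mathcal C}$ is a gradient.
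\end{proof}

\section{Fully Algebraic Coarsening}\label{sec:algebraic}
It remains to check that Algorithms~4.1--4.3 of~\cite{SBFKS} produce a path splitting. They first give each edge with one eliminated endpoint an artificial node in its place. They then divide the nodes into coarse and fine ones, in such a way that the artificial nodes are coarse and every neighbor of a coarse node is fine. Finally, they select paths $i\to k\to j$ between coarse nodes, never using the same $k$ twice, and define $R$ and $S_I$ from these paths as in Section~\ref{sec:coarse}.

Each selected $k$ is adjacent to a coarse node. It is therefore fine, and in particular it is a mesh vertex not on $\partial\Omega$. The ends of each path are coarse nodes or stand for boundary vertices, so they are not midpoints. These are the conditions of Section~\ref{sec:coarse}. Hence Theorem~\ref{thm:main}, Corollary~\ref{cor:twogrid}, and Theorem~\ref{thm:commuting} apply, whatever the order in which the paths are chosen.

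\section{Conclusions}\label{sec:conc}
The interpolation $\Papp$ is stable under jumps in $\mu$ because the modes it discards have nearly the least energy that any vector can have. This observation and one orthogonal decomposition prove the stability theorem of~\cite{SBFKS} for both coarsenings, in two and three dimensions.

The scope is the same as in that paper. The fine space is a finite-element space satisfying~\eqref{eq:mass}, and the convergence result is for two grids with an exact coarse solve. The smoothing condition~\eqref{eq:smoothing} remains a hypothesis. The three-dimensional estimates reported in~\cite{SBFKS} suggest that the smoother used there does not satisfy it uniformly in the contrast.

\end{document}
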